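# The Exact Regularity of Conjugate Cumulant-Generating Functions on Finite-Dimensional Sections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer and Ziebell showed that the convex conjugate of a relaxed cumulant-generating function is right Gâteaux differentiable wherever a coercivity condition holds. For compactly supported mean-zero measures on $\ell^2$, we determine all restrictions of this conjugate to non-degenerate finite-dimensional affine families of such points. On relatively compact subdomains and up to an additive constant, they are exactly the strongly convex functions that are differentiable off one hyperplane and tangentially along it. One obtains exactly the $C^1$ functions among them if the relaxation creates no non-zero constants, and exactly the $C^{1,1}$ functions among them for symmetric measures. Without the relaxation, every strongly convex function occurs.

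## 1 Introduction

For a compactly supported, non-degenerate measure on $\mathbb R^n$, the convex conjugate of the cumulant-generating function is real analytic in the interior of its domain [Bar78]. For a mean-zero measure $\mu$ on a locally convex space, Fischer and Ziebell [FZ25, Theorem 5.3] replace the cumulant-generating function $V_\mu$ by a relaxation $W_\mu$ on an asymmetrically normed space. They find that $W_\mu^*$ is right Gâteaux differentiable at every point satisfying a coercivity condition. Stronger conclusions hold for certain perturbations of Gaussian measures [Zie21].

We ask how much regularity holds universally, and answer this for finite-dimensional sections (Definition 2.2). For compactly supported measures on $\ell^2$, the sections are, on relatively compact subdomains, precisely the locally strongly convex functions with the following regularity. The measure may depend on the function and on the subdomain.

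| Conjugate | Measures | Regularity |
|---|---|---|
| $W_\mu^*$ | symmetric | $C^{1,1}_{\rm loc}$ |
| $W_\mu^*$ | $1$ is not a limit in measure of continuous linear functionals | $C^1$ |
| $W_\mu^*$ | all | differentiable off a hyperplane and along it |
| $V_\mu^*$ | all | no further condition |

In particular, the differentiability in [FZ25] comes with no rate, and a one-dimensional section of $W_\mu^*$ can have one kink but never two.

Our constructions use the duality with entropy minimisation under linear constraints, for which see [Csi75; Léo07; CCR24]. Section 4 exploits the failure of the Pythagorean identity under infinitely many constraints, a phenomenon found by Csiszár [Csi75]. Section 3 is guided by the identity between Bregman and Kullback–Leibler divergences in exponential families [Ban+05]. Lê [Lê05] proved a realisation theorem of similar spirit for smooth statistical manifolds. We know of no earlier description of the sections of $V_\mu^*$ or $W_\mu^*$.

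## 2 Preliminaries

### 2.1 Cumulant-Generating Functions

We use the setting of [FZ25, Example 5.2]. Throughout, $\mu$ is a Borel probability measure on a real locally convex space $X$ under which each element of $X^*$ is integrable with mean zero. It is **symmetric** if it is invariant under $x\mapsto-x$.

Let $\mathcal K$ be the image of $X^*$ in $L^1(\mu)$, let $\mathcal M=\mathcal M(\mu)$ be its closure under convergence in measure, and put $\mathcal L=\mathcal M\cap L^1(\mu)$. On $\mathcal K$ set $V(T)=\ln\int e^T\,d\mu$. Let $\overline W$ be the lower semicontinuous hull of $V$ on $\mathcal M$, and let $W$ be its restriction to $\mathcal L$. These functions are convex and non-negative. We add the index $\mu$ when needed.

With $\bar p(T)=\int T^+d\mu$, the **dual cone** $\mathcal Y$ consists of the linear functionals on $\mathcal L$ that are bounded above by a multiple of $\bar p$. The conjugates are
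$$V^*(y)=\sup_{\mathcal K}\,(y-V),\qquad W^*(y)=\sup_{\mathcal L}\,(y-W).$$
The next lemma is stated without proof in [FZ25].

**Lemma 2.1.** *If $\overline W(T)<\infty$, then $T\in\mathcal L$, $\int T\,d\mu\ge0$ and $W(T)=\ln\int e^T d\mu$.*

*Proof.* Take $T_n\in\mathcal K$ with $T_n\to T$ in measure and $V(T_n)\to\overline W(T)$. The $T_n^+$ are uniformly integrable, so Fatou's lemma gives
$$\int T^-\le\liminf\int T_n^-=\lim\int T_n^+=\int T^+<\infty.$$
It also gives $\ln\int e^T\le W(T)$. For $0<s<1$ the $e^{sT_n}$ are uniformly integrable, so $W(sT)\le\ln\int e^{sT}\le s\ln\int e^T$. Let $s\nearrow1$. ∎

Call $y\in\mathcal Y$ **$W$-admissible** if $W-y\ge\epsilon\|\cdot\|_1-\Lambda$ for some $\epsilon,\Lambda>0$. This is equivalent to the hypothesis of [FZ25, Theorem 5.3], namely that $W^*(y+x)$ is bounded above over all $x\in\mathcal Y$ of small dual $L^1$-norm. For the non-trivial direction, given $T\in\operatorname{dom}W$, take $x=\epsilon\int_{\{T>0\}}\cdot\,d\mu$ and use $\|T\|_1\le2\bar p(T)$.

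An $L^1$-continuous linear functional on $\mathcal K$ is **$V$-admissible** if the same inequality holds with $V$ in place of $W$.

### 2.2 Sections

Let $U\subseteq\mathbb R^d$ be non-empty, open and convex. We write $O\Subset U$ if $O$ is non-empty, open and convex with compact closure in $U$. A function $\varphi$ on $U$ is **locally strongly convex** if for each $O\Subset U$ there is $\sigma>0$ such that $\varphi-\sigma|\cdot|^2$ is convex on $O$.

**Definition 2.2.** A function $\varphi:O\to\mathbb R$ is a **section of $W^*_\mu$** if there is an affine family $(y_z)_{z\in O}$ of $W$-admissible functionals, with pairwise distinct restrictions to $\mathcal K$, such that $W^*(y_z)-\varphi(z)$ is constant. Sections of $V_\mu^*$ are defined likewise. We write $y'_v$ for the linear part of the family in direction $v$.

A convex function is differentiable at $z$ exactly when its one-sided derivatives satisfy
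$$\varphi'(z;v)+\varphi'(z;-v)=0\tag{1}$$
for all $v$. For fixed $z$, the solutions $v$ of (1) form a subspace. Moreover, $\varphi'(\cdot\,;v)$ is upper semicontinuous, and hence continuous on any open set where (1) holds [Roc70, §§24–25].

We say that $\varphi$ has **at most one crease** if there is an affine hyperplane $\Pi$ such that (1) holds whenever $z\notin\Pi$ or $v$ is parallel to $\Pi$.

**Lemma 2.3.** *For every $X$ and $\mu$ the following hold.*

*(i) Each section of $W^*$ has at most one crease. It is $C^1$ if $1\notin\mathcal M$.*

*(ii) If $\mu$ is symmetric, each section of $W^*$ has a locally Lipschitz gradient.*

*(iii) If $\mathcal K\subseteq L^\infty(\mu)$, each section of $W^*$ or $V^*$ is strongly convex.*

*Proof.* We may take the additive constant to be zero.

(i) Each $T\in\operatorname{dom}W$ gives an affine minorant $\ell^T(z)=y_z(T)-W(T)$ of $\varphi$. Fix $z$ and $v$. Choose $s_n\searrow0$ and $T_n$ with
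$$\ell^{T_n}(z+s_nv)\ge\varphi(z+s_nv)-s_n^2.$$
The slopes of these minorants are bounded because $\varphi$ is bounded near $z$. Along a subsequence they converge to an affine $\ell\le\varphi$ with $\ell(z)=\varphi(z)$ and $\nabla\ell\cdot v=\varphi'(z;v)$.

By admissibility, $\|T_n\|_1$ and $W(T_n)$ are bounded. By Komlós' theorem [Kom67], an $L^1$-bounded sequence has a subsequence whose Cesàro means $R_n$ converge almost everywhere. Call the limit $T$. Then $\overline W(T)\le\liminf W(R_n)<\infty$. The $R_n^+$ are uniformly integrable, so $\bar p(R_n-T)\to0$. Hence
$$\varphi\ge\ell^T\ge\limsup\ell^{R_n}\ge\ell\quad\text{on }O.$$
Equality at the interior point $z$ forces $\ell^T=\ell$. Thus $\varphi'(z;v)=y_v'(T)$ for some minimiser $T$ of $W-y_z$.

Now let $S$ and $T$ minimise $W-y_z$ and $W-y_w$ respectively, and put $f_S=e^{(S-W(S))/2}$. Comparing each minimiser with $(S+T)/2$ gives
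$$\|f_S-f_T\|_2^2\le-2\ln\int f_Sf_T=W(S)+W(T)-2W\Big(\frac{S+T}2\Big)\le\frac12(y_z-y_w)(S-T).\tag{2}$$
For $z=w$, it follows that $S-T$ is the constant $W(S)-W(T)$, which also equals $y_z(S-T)$.

The left side of (1) equals $y_v'(S-T)$ for two such minimisers. It therefore vanishes unless $1\in\mathcal L$, $y_z(1)=1$ and $y'_v(1)\ne0$. If this occurs, take $\Pi=\{z:y_z(1)=1\}$.

(ii) All elements of $\mathcal M$ are odd, so the minimisers $T_z$ are unique. On a simplex in $O$, admissibility holds with uniform constants. Hence $\|T_z\|_1$ and $W(T_z)$ are bounded there. With $\check f(x)=f(-x)$ we have
$$\int f_S\check f_S=e^{-W(S)},\qquad 2\sinh(S/2)=e^{W(S)/2}(f_S-\check f_S).$$
For $S=T_z$ and $T=T_w$, the first identity gives $|e^{-W(S)}-e^{-W(T)}|\le2\|f_S-f_T\|_2$. The second then gives $\|S-T\|_2\le\Lambda\|f_S-f_T\|_2$, with $\Lambda$ depending only on the simplex. By (2), $z\mapsto T_z$ is Lipschitz in $L^2$ on the simplex. Finally, $\nabla\varphi(z)\cdot v=y'_v(T_z)$.

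(iii) Let $T\in\operatorname{dom}W$ and $S\in\mathcal K$. The function $s\mapsto W(T+sS)$ is finite, and its second derivative is a variance of $S$. Hence $W(T+S)+W(T-S)\le2W(T)+\|S\|_\infty^2$. Testing $y_{z\pm v}$ with $T\pm S$ and optimising over $T$ yields
$$\varphi(z+v)+\varphi(z-v)-2\varphi(z)\ge\sup_{S\in\mathcal K}\big[2y_v'(S)-\|S\|_\infty^2\big]=\Big(\sup_{S\in\mathcal K,\ \|S\|_\infty\le1}y'_v(S)\Big)^2.$$
The right side is the square of a norm on $\mathbb R^d$. The same argument applies to $V$. ∎

### 2.3 Countable Models

Let $m$ be a probability measure charging every point of a countable set $\Omega$. Let $S_1,S_2,\dots$ be bounded functions on $\Omega$ with mean zero. Their **associated measure** $\mu$ is the image of $m$ under
$$\Xi:\Omega\to\ell^2,\qquad i\mapsto\Big(\frac{2^{-N}S_N(i)}{1+\|S_N\|_\infty}\Big)_{N\ge1}.$$
It has compact support and mean zero. Composition with $\Xi$ identifies $\mathcal K,\mathcal M,\mathcal L$ with spaces of functions on $\Omega$, and convergence in measure becomes pointwise convergence. The span of the $S_N$ is uniformly dense in $\mathcal K$.

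We write $y(S)=\int S\,dy$ for a finite measure $y$ on $\Omega$. For a probability measure $\nu$, Jensen's inequality gives
$$\nu(S)-V(S)\le\int\ln\frac{d\nu}{dm}\,d\nu\qquad(S\in\mathcal K).\tag{3}$$

**Lemma 2.4.** *Let $y=h\,m$ with $h\ge0$ bounded, so that $y\in\mathcal Y$.*

*(i) If $y(\Omega)\le\frac12$, then $y$ is $V$-admissible.*

*(ii) If $h\in c_0(\Omega)$, then $W^*(y)=V^*(y)$, and $y$ is $W$-admissible whenever it is $V$-admissible.*

*Proof.* (i) Apply (3) to the probability density $h+1-y(\Omega)+\frac14(\operatorname{sgn}S-m(\operatorname{sgn}S))$. This gives
$$y(S)+\tfrac14\|S\|_1-V(S)\le\ln(\|h\|_\infty+2).$$

(ii) For $T\in\operatorname{dom}W$ take $T_n\in\mathcal K$ with $T_n\to T$ pointwise and $V(T_n)\to W(T)$. This sequence is $L^1$-bounded. Hence $y(T_n)\to y(T)$ and $\|T\|_1\le\liminf\|T_n\|_1$. Both claims follow, since $W\le V$ on $\mathcal K$. ∎

### 2.4 Blocks

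We shall assemble $\Omega$ from finite pieces. Fix a compact set $C\subset\mathbb R^d$, and write $\|f\|_{\rm Lip}=\max|f|+\operatorname{Lip}f$. Put $k(a,b)=a\ln(a/b)-a+b$ for $a,b>0$. Taylor's formula gives
$$0\le k(a,b)\le\min\Big\{\frac{(a-b)^2}{\min\{a,b\}},\ \max\{a,b\}\ln^2\frac ab\Big\}.\tag{4}$$

A **site** $i$ carries a weight $m_i>0$ and a Lipschitz function $t_i:C\to\mathbb R$. We set $a_i=m_ie^{t_i-1}$. A **pair** consists of two sites with equal weights and opposite functions. A set $G$ of sites has **size** $\sum_G(m_i+\max a_i)$, and we put
$$H_G(z)=\sum_Ga_i(z)t_i(z),\qquad D_G(z,w)=\sum_Gk(a_i(z),a_i(w)).$$

A finite set $G$ is a **block** if $\sum_Gm_it_i=0$ and $\sum_Ga_i$ is constant. In that case $H_G=e^{-1}\sum_Gm_i(e^{t_i}-1)t_i\ge0$ and
$$\sum_Ga_i(z)t_i(w)=H_G(z)-D_G(z,w).\tag{5}$$
A block is **symmetric** if it is a disjoint union of pairs. It is **$\eta$-negligible** if its size and $H_G$ are at most $\eta$ and $D_G\le\eta|z-w|^2$.

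**Lemma 2.5.** *Let $G$ be a non-empty finite set of sites and let $\kappa\ge\|\sum_Ga_i\|_{\rm Lip}+\|\sum_Gm_it_i\|_{\rm Lip}$. One can complete $G$ to a block by two sites whose contributions to the size, to $H$ and to $D/|z-w|^2$ are at most $\Lambda_0\kappa$ in modulus. Here $\Lambda_0$ is an absolute constant. If $\sum_Gm_it_i=0$, the new sites form a pair.*

*Proof.* Put $u=\kappa^{-1}\sum_Gm_it_i$ and $s=\kappa^{-1}\sum_Ga_i$. Give the new sites weight $\kappa$ and functions
$$-\frac u2\pm\operatorname{arcosh}\frac{e^{1+u/2}(4-s)}2.$$
They add $-\kappa u$ to $\sum m_it_i$ and $\kappa(4-s)$ to $\sum a_i$. The argument of $\operatorname{arcosh}$ lies in $[2,9]$, so the norms $\|\cdot\|_{\rm Lip}$ of these functions are bounded by an absolute constant. Now use (4). ∎

By taking its weight small, we can therefore place a site with any prescribed function in an $\eta$-negligible block, for any $\eta>0$. For a prescribed pair the block can be taken symmetric.

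**Lemma 2.6.** *Let $\alpha,\beta\ge0$ have disjoint supports in $C$, with $\alpha$ and $\sqrt\beta$ Lipschitz. Let $\gamma>0$ satisfy $\gamma\ge\max\beta$. For $L\ge1$ put*
$$r=L^{-1}(\alpha+L^{-1/2})e^{-L\beta},\qquad q=L^{-2}e^{-L\gamma}.$$
*The pair with weight $eq$ and functions $\pm\operatorname{arsinh}(r/2q)$ satisfies $a_+-a_-=r$. It lies in a symmetric block $G$ whose size tends to zero as $L\to\infty$ and for which, uniformly,*
$$H_G=\gamma\alpha+o(1),\qquad D_G(z,w)=\alpha(z)\beta(w)+o(1)|z-w|^2.$$

*Proof.* We have $a_+-a_-=r$ and $a_++a_-=\sqrt{r^2+4q^2}$. Put $A=\alpha+L^{-1/2}$ and $J=e^{-L\beta}$. Then $\operatorname{Lip}J\le L^{1/2}\operatorname{Lip}\sqrt\beta$ and $Lr=\alpha+L^{-1/2}J$. So $\|r\|_{\rm Lip}=O(1/L)$, and by Lemma 2.5 it suffices to estimate the pair itself.

Its contribution to $H$ is
$$r\operatorname{arsinh}(r/2q)=r\,[L(\gamma-\beta)+O(\ln L)]=\gamma\alpha+o(1).$$
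Its contribution to $D$ is
$$\int_{r(z)}^{r(w)}\frac{x-r(z)}{\sqrt{x^2+4q^2}}\,dx,$$
as one checks by differentiating in $r(w)$. Since $q\le L^{-1/2}\min r$, this equals $(1+o(1))\,k(r(z),r(w))$.

Expanding the definition of $k$ gives
$$L\,k(r(z),r(w))=J(z)\,k(A(z),A(w))+(A(z)-A(w))(J(z)-J(w))+A(z)\,k(J(z),J(w)).$$
The first two terms are $O(L^{1/2})|z-w|^2$. Taylor's formula in $y$ gives $k(e^{-x^2},e^{-y^2})\le2(x-y)^2$, so $L^{-1/2}k(J(z),J(w))$ obeys the same bound. What remains is
$$\alpha(z)\,k(J(z),J(w))=L\alpha(z)\beta(w)-\alpha(z)(1-J(w)).$$
Both $\alpha(z)\beta(w)$ and $\alpha(z)(1-J(w))$ are $O(|z-w|^2)$ uniformly in $L$, because the supports are disjoint and compact. This proves the estimate for $D_G$. ∎

For a function $\Delta$ on $C\times C$, write $\Delta\succ0$ if $\Delta(z,w)\ge\sigma|z-w|^2$ for some $\sigma>0$.

**Lemma 2.7.** *Let $C$ have more than one point, let $\Delta\succ0$ be continuous and zero on the diagonal, and let $\epsilon>0$. There are symmetric blocks $G$ of arbitrarily small size with*
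$$H_G\le\max\Delta+\epsilon,\qquad\Delta-D_G\succ0,\qquad\Delta-D_G\le\epsilon.$$

*Proof.* Put $\eta=\epsilon/5$. Choose a finite Lipschitz partition of unity $(\alpha_n)$ and points $z_n$ such that $|\Delta(z,w)-\Delta(z_n,w)|\le\eta$ for all $z\in\operatorname{supp}\alpha_n$ and $w\in C$. By uniform approximation, choose $\beta_n\ge0$ with $\sqrt{\beta_n}$ Lipschitz and
$$\Delta(z_n,\cdot)-3\eta\le\beta_n\le(\Delta(z_n,\cdot)-2\eta)^+.$$
On $\operatorname{supp}\alpha_n$ we have $\Delta(z_n,\cdot)\le\eta$, so $\alpha_n$ and $\beta_n$ have disjoint supports. Moreover,
$$\min\{\Delta,\eta\}\le\Delta-\sum_n\alpha_n(z)\beta_n(w)\le4\eta,$$
and $\min\{\Delta,\eta\}\succ0$. Apply Lemma 2.6 to each $(\alpha_n,\beta_n)$ with $\gamma=\max\Delta$ and $L$ large, and take the union. ∎

## 3 The Differentiable Case

Under either of the two hypotheses that force differentiability in Lemma 2.3, the conditions found there are the only ones.

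**Theorem 3.1.** *For $\varphi:U\to\mathbb R$, consider the following statements:*

*(i) $\varphi$ is locally strongly convex and $C^1$.*

*(ii) On each $O\Subset U$, $\varphi$ is a section of $W_\mu^*$ for some compactly supported mean-zero $\mu$ on $\ell^2$ with $1\notin\mathcal M(\mu)$.*

*(iii) $\varphi$ is locally strongly convex with locally Lipschitz gradient.*

*(iv) On each $O\Subset U$, $\varphi$ is a section of $W_\mu^*$ for some compactly supported symmetric $\mu$ on $\ell^2$.*

*Then $(i)\iff(ii)$ and $(iii)\iff(iv)$.*

*Remark 3.2.* For the measures constructed below, every element of $\mathcal L$ has mean zero. Thus $\bar p=\frac12\|\cdot\|_1$ on $\mathcal L$, and $\mathcal Y$ is a vector space. The lack of further regularity is therefore not caused by the asymmetry of the norm.

We build probability measures $\nu_z$ whose relative entropy is $\varphi(z)$ plus a constant, and bounded functions $S_N$ whose $\nu_z$-means are affine in $z$. The $\nu_z$ bound the conjugate from above, and the $S_N$ bound it from below.

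*Proof.* Lemma 2.3 gives $(ii)\implies(i)$ and $(iv)\implies(iii)$.

$(i)\implies(ii)$ and $(iii)\implies(iv)$: Let $C=\overline O$, let $\ell_w$ be the tangent to $\varphi$ at $w$, and put
$$B(z,w)=\varphi(z)-\ell_w(z)\succ0.$$
After adding a constant to $\varphi$, we have $\min_C\varphi>\max B+1$.

Enclose $C$ in a simplex with vertices $v_0,\dots,v_d$ and barycentric coordinates $\pi_j$. With $g_j(w)=\ell_w(v_j)$ we have $\ell_w(z)=\sum_j\pi_j(z)g_j(w)$. Let $T_w$ denote the function $i\mapsto t_i(w)$ on the sites.

**Step 1: representing the tangents.** We construct a countable union $F$ of blocks, a constant $M\ge0$, and non-negative measures $x_z$ on $F$ depending affinely on $z\in C$. They will have mass at most $\frac14$ and densities $x_z(\{i\})/m_i$ in $c_0(F)$. They will also satisfy
$$x_z(T_w)=\ell_w(z)-M,\tag{6}$$
with absolute and uniform convergence.

Under (iii), the $g_j$ are Lipschitz. For each $j$ take a negligible symmetric block containing a pair with functions $\pm4g_j$. Let $x_z$ put mass $\pi_j(z)/4$ on its $+$ site, and let $M=0$.

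Under (i), write $g_j=\sum_{n\ge1}g_{j,n}$ with $g_{j,n}$ Lipschitz and $\max|g_{j,n}|<b4^{-n}$ for a suitable $b$. Fix $\theta>0$. For each $(j,n)$ take two sites with weight $\theta2^n/L_n$ and functions
$$L_n(\pm g_{j,n}-b4^{-n}).$$
For these sites $\sum m_it_i=-2\theta b2^{-n}$. As $L_n\to\infty$, their size, $\|a_\pm\|_{\rm Lip}$, $H$ and, by (4), $D/|z-w|^2$ tend to zero. For large $L_n\ge2^{n+2}$, Lemma 2.5 completes them to a $(3\Lambda_0b+1)\theta2^{-n}$-negligible block.

Let $x_z$ put mass $\pi_j(z)/L_n$ on the $+$ site. Its density there is $\pi_j(z)2^{-n}/\theta$, and (6) holds with $M=b/3$.

In both cases fix $\tau\ge4(M+3)$. Add to $F$ a negligible symmetric block containing a site $\star$ with $t_\star\equiv\tau$. By taking $\theta$ and the free weights small, we ensure that
$$\operatorname{size}F\le\tfrac14,\qquad H_F\le1,\qquad B-D_F\succ0.$$
The series for $H_F$ and $D_F$ converge uniformly when summed by blocks.

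**Step 2: the induction.** Let $(w_N)$ be dense in $C$. At any moment, let $H$ and $D$ denote the sums over all blocks chosen so far, including those of $F$. Put
$$P=\varphi-H,\qquad\Delta=B-D.$$
These functions are continuous. Between stages we maintain
$$\Delta\succ0,\qquad\min P>\max\Delta,\tag{7}$$
which holds initially.

At stage $N$ choose $\epsilon=\epsilon_N\in(0,1/N)$ with $\min P>\max\Delta+11\epsilon$. We add three symmetric blocks of total size at most $2^{-N-2}$.

The first comes from Lemma 2.7. Afterwards $\Delta\succ0$, $\Delta\le\epsilon$ and $P>10\epsilon$.

The second comes from Lemma 2.6 with $\beta=0$, $\gamma=1$ and $\alpha$ a close positive Lipschitz approximation of $P-\frac{19}2\epsilon$. For large $L$ we retain $\Delta\succ0$ and obtain $9\epsilon<P<10\epsilon$.

Before adding the third, choose a finite union $E_N$ of the present blocks. It should contain $E_{N-1}$ (with $E_0=\emptyset$), the site $\star$, the first $N$ blocks of $F$ (all of them if $F$ is finite), and all present blocks outside $F$. Define the Lipschitz function
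$$u_N(z)=\sum_{E_N}a_i(z)t_i(w_N)-x_z(T_{w_N}1_{E_N})-M.$$
If all present blocks were included, this would equal $\Delta(z,w_N)-P(z)$ by (5) and (6). We may therefore take $E_N$ so large that $-11\epsilon<u_N<-7\epsilon$.

The third block comes from Lemma 2.6 with $\beta=0$, $\gamma=1$ and $\alpha=u_N+11\epsilon$. Take $L\ge N$ so large that the block adds less than $5\epsilon$ to $H$ and preserves $\Delta\succ0$. Then $P>4\epsilon$, so (7) is restored.

Let $R_N$ equal $\mp L$ on the $\pm$ sites of the pair in Lemma 2.6, and zero on all other sites. With $\eta_N=11\epsilon_N+L^{-1/2}$ we have $\eta_N\to0$ and
$$\sum_ia_i(z)R_N(i)=-u_N(z)-\eta_N,\qquad\sum_{R_N(i)\ne0}m_ie^{R_N(i)}\le2eN^{-2}.\tag{8}$$

**Step 3: normalisation.** All blocks together have size at most $\frac12$. Add a last pair $G_\infty$ with constant functions $\pm t_\infty$, such that $m=(m_i)$ and $\nu_z=(a_i(z))$ become probability measures on the set $\Omega$ of all sites. This determines the weight and requires
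$$\cosh t_\infty=e\,\frac{1-\sum a_i}{1-\sum m_i}\in[e/2,2e],$$
where the sums run over the earlier sites. Thus $0<t_\infty<3$, and $\Gamma=H_{G_\infty}$ is a constant in $(0,3)$.

Since $P\to0$ in Step 2,
$$\int\ln\frac{d\nu_z}{dm}\,d\nu_z=\sum_\Omega a_i(z)(t_i(z)-1)=\varphi(z)+\Gamma-1.\tag{9}$$
Summation by blocks is legitimate because $a_it_i\ge-m_i$.

Let $Z$ be the function supported on $G_\infty$, with opposite values there, for which $\nu_z(Z)=1$. Set
$$S_N=T_{w_N}1_{E_N\cup G_\infty}+R_N+\eta_NZ.\tag{10}$$
Each $S_N$ is bounded and has $m$-integral zero over every block. Let $\mu$ be the associated measure.

Vanishing of the integral over each block passes to pointwise limits. This proves $1\notin\mathcal M$ and Remark 3.2. Under (iii), exchanging the sites of each pair preserves $m$ and changes the sign of every $S_N$, so $\mu$ is symmetric.

**Step 4: the section.** Put
$$y_z=x_z+\frac{M+\Gamma}\tau\,\delta_\star.$$
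By (8), $\nu_z(S_N)=y_z(S_N)$ for every $N$. Hence $\nu_z=y_z$ on $\mathcal K$, and (3) and (9) give $V^*(y_z)\le\varphi(z)+\Gamma-1$.

Conversely, $\int e^{T_w}dm=e$, and the sets $E_N\cup G_\infty$ increase to $\Omega$. Thus (6) and (8) give
$$y_z(S_N)=\ell_{w_N}(z)+\Gamma+o(1),\qquad V(S_N)\le1+o(1).$$
Along a subsequence with $w_N\to z$ we obtain $V^*(y_z)\ge\varphi(z)+\Gamma-1$.

The measure $y_z$ has mass at most $\frac12$ and density in $c_0$. By Lemma 2.4 it is $W$-admissible, and $W^*(y_z)=V^*(y_z)=\varphi(z)+\Gamma-1$. The restrictions of the $y_z$ to $\mathcal K$ are distinct, since $\varphi$ is not constant on any segment. ∎

## 4 The Non-Differentiable Case

Once constants are allowed in $\mathcal M$, the two conjugates behave differently.

**Theorem 4.1.** *For $\varphi:U\to\mathbb R$, consider the following statements:*

*(i) $\varphi$ is locally strongly convex with at most one crease.*

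*(ii) On each $O\Subset U$, $\varphi$ is a section of $W_\mu^*$ for some compactly supported mean-zero $\mu$ on $\ell^2$.*

*(iii) $\varphi$ is locally strongly convex.*

*(iv) On each $O\Subset U$, $\varphi$ is a section of $V_\mu^*$ for some compactly supported mean-zero $\mu$ on $\ell^2$.*

*Then $(i)\iff(ii)$ and $(iii)\iff(iv)$.*

*Remark 4.2.* It is asserted in [FZ25, Example 5.2] that the supremum defining $W^*$ may be restricted to $\mathcal K$. This fails in general, as Example 5.2 below shows. Their differentiability theorem must therefore be read as a statement about $W^*$, and it does not extend to $V^*$.

*Proof.* Lemma 2.3 gives $(iv)\implies(iii)$. It also gives $(ii)\implies(i)$, provided the hyperplane does not depend on $O$. If $\varphi$ is not differentiable at $z_0$, then for each $O\ni z_0$ that hyperplane must be $z_0+\{v:(1)\text{ holds at }z_0\}$, as required.

$(i)\implies(ii)$ and $(iii)\implies(iv)$: We modify the preceding construction.

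**Step 1.** Let $C=\overline O$ and assume $\min_C\varphi>1$. Let $C_0$ be the dense subset of $C$ where $\varphi$ is differentiable, and choose $(w_N)$ in $C_0$ and dense in $C$. There is $\sigma>0$ with
$$\varphi(z)-\ell_w(z)\ge B(z,w):=\sigma|z-w|^2\qquad(z\in C,\ w\in C_0).$$
Under (i), choose coordinates with $\Pi=\{z_1=0\}$. Take $K\ge1$ with $|z_1|\le K/2$ on $C$ and $|\nabla\varphi|\le K-1$ on $C_0$. Put
$$c(w)=K(\partial_1\varphi(w)+K)\in[1,2K^2],\qquad c_N=c(w_N).$$

Under (i), the affine function
$$\tilde\ell_w(z):=\ell_w(z)-\frac{c(w)z_1}K=\varphi(w)-w_1\partial_1\varphi(w)+\sum_{j\ge2}\partial_j\varphi(w)(z_j-w_j)-Kz_1$$
extends continuously to all $w\in C$. Indeed, $\partial_j\varphi$ is continuous for $j\ge2$, and $w_1\partial_1\varphi(w)$ is continuous off $\Pi$ and tends to zero at $\Pi$. Perform the earlier Step 1 with $\tilde\ell_w$ in place of $\ell_w$. Under (iii), simply take $x_z=0$ and $M=0$.

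In both cases, choose the value $\tau$ at $\star$ so that also $\tau\ge8\Lambda$, where
$$\Lambda=\sup_{z\in C,\,w\in C_0}|\ell_w(z)|+4+2K^2.$$
Include in $F$ a one-site block $\{\circ\}$ of small weight with $t_\circ=0$.

**Step 2.** We now maintain only $\Delta\succ0$ and $P>0$. At stage $N$ choose $\epsilon=\epsilon_N\in(0,1/N)$ with $P>10\epsilon$. Omit the first block and add the second as before, so that $9\epsilon<P<10\epsilon$.

Choose $E_N$ with the same inclusions as before, and define
$$\ell_N(z)=\begin{cases}x_z(T_{w_N}1_{E_N})+M+c_Nz_1/K&\text{under (i)},\\ \ell_{w_N}(z)&\text{under (iii)}.\end{cases}$$
Take $E_N$ so large that $H_{E_N}>\varphi-11\epsilon$ and $|\ell_N-\ell_{w_N}|<\epsilon$ on $C$. Put $\eta_N=12\epsilon$. By (5) and $D_{E_N}\le B$, the Lipschitz function
$$\alpha_N(z)=\sum_{E_N}a_i(z)t_i(w_N)-\ell_N(z)+\eta_N$$
is strictly positive.

Add a site $i_N$ with function $t_{i_N}=1+\ln(\alpha_N/c_N)$, and complete it to a block by Lemma 2.5. Choose its weight $\omega_N$ so small that $\Delta\succ0$, $P>0$ and the size bound for the stage persist, and that
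$$\omega_N(\tau+\max|t_{i_N}|)\le2^{-N-3}.\tag{11}$$

**Step 3.** Normalise as before, so that (9) holds. Define $S_N$ by (10), now with
$$R_N=c_N\big(1-\omega_N^{-1}1_{\{i_N\}}\big).$$
Each $S_N$ is bounded with mean zero. Let $\mu$ be the associated measure. Since $\nu_z(R_N)=c_N-\alpha_N(z)$ and $R_N\le c_N$,
$$\nu_z(S_N)=\ell_N(z)+\Gamma+c_N,\qquad V(S_N)\le1+c_N+o(1).\tag{12}$$
Hence the restriction $y_z$ of $\nu_z$ to $\mathcal K$ is affine in $z$. As before, (3), (9) and (12) give
$$V^*(y_z)=\varphi(z)+\Gamma-1,$$
and the $y_z$ are distinct.

**Step 4: admissibility.** Fix $z$ and put $s_N=y_z(S_N)$. Then $|s_N|\le\tau/8$ and $1\le c_N\le\tau/8$. For $\vartheta\in[0,\tau]^{\mathbb N}$ consider
$$\tilde y=\tfrac14\delta_\star+\sum_n\vartheta_n\omega_n\delta_{i_n}.$$
This measure has bounded density and, by (11), mass at most $\frac12$. We have
$$\tilde y(S_N)=\tfrac14(\tau+c_N)-c_N\vartheta_N+Q_N(\vartheta),$$
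where
$$Q_N(\vartheta)=\sum_n\vartheta_n\omega_n\big(c_N+t_{i_n}(w_N)1_{n<N}\big).$$
By (11), $Q_N$ is a linear functional on $\ell^\infty$ of norm at most $\frac18$. Therefore
$$\vartheta\mapsto\Big(\frac{\frac14(\tau+c_N)-s_N+Q_N(\vartheta)}{c_N}\Big)_{N\ge1}$$
is a contraction of $[0,\tau]^{\mathbb N}$ into itself in the supremum metric. At its fixed point, $\tilde y=y_z$ on $\mathcal K$. By Lemma 2.4(i), $y_z$ is $V$-admissible. This proves $(iii)\implies(iv)$.

Under (i), take $x_z+\tau^{-1}(M+\Gamma)\delta_\star$, which has mass at most $\frac12$. Add the multiple of $\delta_\circ$ that brings its mass to $1+z_1/K\ge\frac12$. The resulting measure is non-negative, depends affinely on $z$, and has density in $c_0$. Its value on $S_N$ is
$$x_z(T_{w_N}1_{E_N})+M+\Gamma+c_N(1+z_1/K)=\ell_N(z)+\Gamma+c_N.$$
By (12) it extends $y_z$ to an element of $\mathcal Y$. Lemma 2.4(ii) now proves $(i)\implies(ii)$. ∎

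## 5 Examples

We close with three consequences for [FZ25, Theorem 5.3].

*Example 5.1 (no rate).* Let $\varrho:[0,\infty)\to[0,\infty)$ be continuous and increasing with $\varrho(0)=0$. Apply Theorem 3.1 on $(-1,1)$ to
$$\varphi(z)=z^2+2\int_0^{z}\varrho(2s^+)\,ds.$$
By Remark 3.2, the direction $x=y'_1$ lies in $\mathcal Y$. The derivative of $W^*$ at the admissible point $y_0$ in direction $x$ is zero, whereas
$$W^*(y_0+sx)-W^*(y_0)\ge s\varrho(s)\qquad(0<s<1).$$
Thus the difference quotients may converge arbitrarily slowly, even for a compactly supported measure and a single fixed direction.

*Example 5.2 (one kink, but not two).* The function $z^2+|z|$ on $(-1,1)$ is a section of some $W_\mu^*$. Right differentiability therefore cannot be improved to two-sided differentiability, even along segments of admissible points.

The function $z^2+|z-1|+|z+1|$ on $(-3,3)$ is a section of some $V_\mu^*$. Suppose that $W^*(y)=V^*(y|_{\mathcal K})$ held for this measure and all $y\in\mathcal Y$. By the Hahn–Banach theorem, $y_{\pm2}$ have bounded densities, and adding constants makes these non-negative. Interpolating gives an affine family in $\mathcal Y$. Its members are $W$-admissible, because $V^*$ is bounded near each $y_z$. We would obtain a section of $W^*$ on $(-2,2)$ with two kinks, contrary to Lemma 2.3. This proves Remark 4.2.

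*Example 5.3 (second derivatives).* Let $\chi$ be the Cantor function, extended by constants to $\mathbb R$. By Theorem 3.1, $z^2+\int_0^z\chi$ on $(0,1)$ is a section of some $W_\mu^*$ with $1\notin\mathcal M(\mu)$. Its derivative is continuous but not absolutely continuous, so no symmetric measure produces it.

On the other hand, every measurable function $(0,1)\to[1,2]$ is almost everywhere the second derivative of a section of $W_\mu^*$ for a compactly supported symmetric $\mu$.
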